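# An Inexact Feasible Quantum Method for Linearly Constrained Quadratic Optimization in Near-Optimal Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum interior point methods (QIPMs) for linearly constrained quadratic optimization (LCQO) rely on quantum random access memory (QRAM) and depend on condition numbers. On dense problems with $n$ variables, they use at least $n^2$ operations. We give a quantum proximal method that finds exactly feasible primal and dual solutions with duality gap $n\epsilon$ using $\tilde{\mathcal O}(n^{1.5}\tau)$ entry queries, gates and classical operations in total. Here $\tau=\Lambda\omega_0^2/\epsilon$, where $\Lambda$ is determined by norms of the data and $\omega_0$ by the starting point. Compared with the bound of Wu et al., this removes the $n^{2.5}$ term, the condition number, the bound on the iterates, and QRAM. We prove that $\Omega(\min\{n^{1.5}\tau,n^2\})$ quantum queries are necessary, and that classical algorithms need $\Omega(n^2)$ queries already for constant $\tau$. The method also applies to soft margin support vector machines.

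**Keywords:** Quantum Computing; Proximal Method; Quadratic Optimization

**MSC:** 90C20; 90C33; 68Q12

## 1. Introduction

An LCQO problem asks for the minimum of a convex quadratic function over a polyhedron. Linear optimization (LO), constrained least squares and the training of support vector machines (SVMs) are special cases. Feasible interior point methods (IPMs) solve such problems in $\mathcal O(\sqrt n\log(1/\epsilon))$ iterations [2], even with inexact Newton directions [3].

QIPMs compute these directions with quantum linear system algorithms [4]. For LCQO, Wu, Mohammadisiahroudi, Augustino, Yang and Terlaky [1] showed how to do so without losing feasibility. Their main theorem reaches duality gap $n\epsilon$ with total complexity

$$\tilde{\mathcal O}\Big(n^{1.5}\Big(\frac{\bar\omega^2}{\epsilon}+\sigma_{\max}(Q)\Big)\kappa_{VAQ}+n^{2.5}\Big).\tag{1}$$

Here $\bar\omega$ bounds the entries of all primal and dual slack iterates, $\kappa_{VAQ}$ is a condition number of the data, and QRAM is assumed.

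Later work uses iterative refinement to make the dependence on $1/\epsilon$ logarithmic. For second-order cone problems with $\Theta(n)$ cones and variables, [5] reports $\tilde{\mathcal O}(n^{1.5}\kappa_A^2+n^{2.5})$, where $\kappa_A$ is the condition number of the constraint matrix. For LO, [6] reports $\tilde{\mathcal O}(n^{1.5}\kappa_A)$ QRAM queries and $\tilde{\mathcal O}(n^2)$ classical operations. The quantum central path method [7] avoids QRAM, but its cost exceeds the input size. The method of Apers and Gribling [8] is sublinear only when there are far more constraints than variables.

Algorithms for matrix games offer another route, at least for LO. At game accuracy $\varepsilon$, the classical coordinate method [9] takes $\tilde{\mathcal O}(n^2+n/\varepsilon)$ time when rows and columns have bounded Euclidean norms. For bounded entries, quantum algorithms take $\tilde{\mathcal O}(\sqrt n\varepsilon^{-2.5}+\varepsilon^{-3})$ time [10] or $\tilde{\mathcal O}(n\varepsilon^{-4/3})$ queries [11]. Our problem requires $\varepsilon$ of order $\epsilon/n$, where none of these bounds is below $n^2$.

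We replace (1) by

$$\tilde{\mathcal O}\big(n^{1.5}\Lambda\omega_0^2/\epsilon\big),$$

without QRAM, and show that this is optimal up to logarithmic factors whenever it is below $n^2$. The parameter $\omega_0$ is at most $1.5\bar\omega$ and can be smaller by a factor of order $n$. The output leaves basic variables and dual slacks defined by their equations. A fully explicit solution in the format of [1] costs an additional $\tilde{\mathcal O}(n^2)$. To our knowledge, this is the first sublinear algorithm that gives exactly feasible solutions of general dense LCQO problems. For very small $\epsilon$, methods with logarithmic dependence on $1/\epsilon$ remain preferable.

Our method does not follow the central path. It nests the extragradient step of Nemirovski [12], in the relaxed proximal form of Carmon et al. [13]. Estimating products with differences of iterates comes from [13], and the use of row and column norms and local norms comes from [9]. The $1/\varepsilon$ cost of quantum estimation was exploited for games in [11] and combined with multilevel estimators in [14]. Our update schedule resembles the lazy updates of [15]. The new ingredients are a recursion that touches only $\tilde{\mathcal O}(4^k)$ coordinates at level $k$ while almost halving the error at each level, and a matching sparse quantum matrix-vector product. Together they give amortized cost $\tilde{\mathcal O}(\sqrt n)$ per step.

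Section 2 fixes the setting. Section 3 presents the method, its complexity and the lower bounds. Section 4 treats SVMs, and Section 5 discusses limitations. Two proofs are given in the Appendices.

## 2. Preliminary

### 2.1. Notations

The all-one vector is $e$. Products, quotients, exponentials and logarithms of vectors are componentwise. We write $\|u\|_Q^2=u^TQu$. The largest Euclidean norm of a row or column of $H$ is denoted by $\|H\|_{rc}$, so $\|H\|_{rc}\le\|H\|_2$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in the dimension, the displayed parameters and the inverse failure probability.

A matrix $H$ is accessed through the entry oracle $|i,j,t\rangle\mapsto|i,j,t\oplus H_{ij}\rangle$. Vectors are held in classical memory. *Complexity* counts oracle calls, elementary quantum gates and classical operations. Classical real arithmetic, including $\exp$ and $\log$, has unit cost, and a matrix entry occupies polylogarithmically many qubits. No QRAM is available.

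### 2.2. Feasible Solutions of LCQO

**Definition 1 (LCQO Problem).** Let $A\in\mathbb R^{m\times n}$, and let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite. The primal and dual problems are

$$\text{(P)}\quad\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t. } Ax=b,\ x\ge0,$$

$$\text{(D)}\quad\max\ b^Ty-\tfrac12\tilde x^TQ\tilde x\quad\text{s.t. } s=c+Q\tilde x-A^Ty\ge0.$$

The duality gap $\Gamma(x,\tilde x,y)$ is the difference of the two objectives. It is a convex function, and if $Ax=b$, then

$$\Gamma(x,\tilde x,y)=x^Ts+\tfrac12\|x-\tilde x\|_Q^2.\tag{2}$$

As in [1], $\mathcal{PD}_\epsilon$ is the set of feasible $(x,y,s)$ with $\tilde x=x$ and $x^Ts\le n\epsilon$. We keep two assumptions of [1]. We need neither integer data nor a centered starting point.

**Assumption 1.** $A=[\,I\ \ A_N\,]$. We partition $x=(x_B,x_N)$ accordingly.

**Assumption 2.** A feasible $(x^0,y^0,s^0)$ with $\tilde x=x^0>0$ and $s^0>0$ is given.

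**Definition 2.** Let

$$\mu^0=\frac{(x^0)^Ts^0}{n},\qquad \omega_0=\frac{\mu^0}{\min_i\min\{x_i^0,s_i^0\}},$$

$$\beta=\sqrt{1+\|Q\|_2},\qquad \Lambda=\|Q\|_{rc}+\beta\|A\|_{rc}.$$

The norms are assumed known. Upper bounds may be used in their place.

The definition gives $\mu^0\le\omega_0^2$ and

$$\|u\|_1+\|v\|_1\le\frac{\omega_0}{\mu^0}\big(u^Ts^0+v^Tx^0\big)\qquad\text{for all }u,v\ge0.\tag{3}$$

In particular, $\|x^0\|_1,\|s^0\|_1\le n\omega_0$.

**Remark 1.** The starting point in [1] satisfies $x_i^0s_i^0\ge\frac23\mu^0$, so $\omega_0\le1.5\bar\omega$. The two parameters can be far apart. Minimize $e^Tx$ subject to $x\ge0$ and $x_i+\frac{2}{n-1}x_n=\frac{n+1}{n-1}$ for $i<n$, starting from $x^0=s^0=e$. Then $\omega_0=1$ and $\Lambda=\mathcal O(1)$, but gap at most $n/4$ forces $x_n\ge n/4$.

Also, $\Lambda\le2\|A\|_F(1+\|Q\|_F)$. A factor of at least this order occurs in the block-encoding normalization of [1, Proposition 1], although it is not displayed in (1).

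### 2.3. Monotone Systems

Let $F(z)=Mz+q$, where $M\in\mathbb R^{d\times d}$ and $M+M^T\succeq0$. A *solution* of this monotone system is a point $z^*\ge0$ with $F(z^*)\ge0$ and $F(z^*)^Tz^*=0$. By monotonicity,

$$F(z)^T(z-z^*)\ge0\qquad\text{for all }z\ge0.\tag{4}$$

**Definition 3.** The system is *$(L,R)$-bounded* if $\|M\|_{rc}\le L$, some solution has $\|z^*\|_1\le R$, and vectors $z^0$ and $F(z^0)$ are given with $\|z^0\|_1\le R$ and $\|F(z^0)\|_2\le LR$.

We measure distances by the relative entropy

$$V(u,a)=\sum_i\big(u_i\log(u_i/a_i)-u_i+a_i\big).$$

The following properties are standard.

**Lemma 1.** Let $u\ge0$ and $a,a'>0$.

- (a) $\log(a'/a)^T(u-a')=V(u,a)-V(u,a')-V(a',a)$.
- (b) If $\|\xi\|_\infty\le\gamma$, then $|\xi^T(u-a)|\le\gamma V(u,a)+\gamma^{-1}\sum_ia_i\xi_i^2$.
- (c) $\|u-a\|_1^2\le2\max\{\|u\|_1,\|a\|_1\}V(u,a)$.
- (d) $\|a\|_1\le2V(u,a)+2\|u\|_1$.

*Proof.* Part (a) follows by expansion. Maximizing over $u$ shows that $g^Tu-V(u,a)\le\sum_ia_i(\exp(g_i)-1)$ for every $g$. Taking $g=\pm\xi/\gamma$ and using $\exp(t)\le1+t+t^2$ on $[-1,1]$ gives (b). Taking $g=-(\log2)e$ gives (d). Part (c) follows from Taylor's formula and $\sum_ih_i^2/v_i\ge\|h\|_1^2/\|v\|_1$ for $v>0$. ∎

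## 3. Inexact Feasible Proximal Method with Quantum Products

We first solve monotone systems using inexact matrix-vector products. We then compute the products quantumly and recover feasible LCQO solutions.

### 3.1. Recursive Proximal Method for Monotone Systems

In this subsection the system is $(1,1)$-bounded, and $\zeta\in(0,1]$ is the target accuracy.

**Definition 4.** An *$\eta$-product* of $v$ is a vector $g$ such that

$$\|g-Mv\|_\infty\le\eta\|v\|_1,\qquad\|g\|_2\le\|v\|_1,\qquad|\operatorname{supp}g|\le9/\eta^2.$$

We write $\operatorname{Prod}_k(v)$ for any $2^{-k-6}$-product of $v$.

Set $D=1+\log(2d)$ and $U=18D$. Let $K$ be the least positive integer with $32UDK2^{-K}\le\zeta$, so $2^K=\tilde{\mathcal O}(1/\zeta)$. Set

$$\delta=\frac1{300K},\qquad\upsilon=\delta^22^{-K},\qquad\rho_k=7UK\Big(\frac12+6\delta\Big)^k.$$

Then $7UK2^{-k}\le\rho_k\le8UK2^{-k}$ for $0\le k\le K$.

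A *subproblem* $P=(a,r,\lambda)$ consists of a center $a>0$, a residual $r$ and a weight $\lambda\ge0$. Its gap function is

$$G_P(z,w)=\big(r+M(z-a)\big)^T(z-w)+\lambda V(z,a)-\lambda V(w,a),$$

which is convex in $z$. A call at level $k$ seeks $z$ such that $G_P(z,w)$ is at most about $\rho_kV(w,a)$ for all $w\ge0$.

**Algorithm 1.** $\operatorname{Solve}_k(a,r,\lambda)$

1. If $k=0$, return $a\exp(-r/(\lambda+\rho_0))$.
2. Set $\rho=\rho_{k-1}$, $\sigma=\rho_k$, $\gamma=\delta\rho$ and $\lambda'=\lambda+3\gamma$. Set $\ell=r/(\lambda+\sigma)$, $\nu=a\exp(-\ell)\ell^2$ and $T=\{i:0<|r_i|\le\gamma\}$.
3. While some $i\in T$ has $\nu_i>\frac{\delta}{6\cdot4^{k+9}}\big(\upsilon+\sum_{j\in T}\nu_j\big)$, remove it from $T$. Then set $\ell_i=0$ for all $i\notin T$.
4. Set $a'=a\exp(-\ell)$ and $r'=r-(\lambda+\sigma)\ell+\operatorname{Prod}_k(a'-a)$.
5. Set $z'=\operatorname{Solve}_{k-1}(a',r',\lambda')$.
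6. Set $g=r'+\operatorname{Prod}_k(z'-a')$ and $a''=a'\exp(-g/(\lambda'+\rho+2\gamma))$.
7. Set $r''=r'+\operatorname{Prod}_k(a''-a')+\lambda'\log(a''/a')$.
8. Set $z''=\operatorname{Solve}_{k-1}(a'',r'',\lambda')$.
9. Return $\bar z=(z'+z'')/2$.

Steps 2–4 move the coordinates in $T$ in one step and delete their residuals. This makes the inputs of the recursive calls sparse. Steps 5–9 combine two proximal steps into one of almost twice the length.

#### 3.1.1. Bound for the Gap

**Lemma 2.** The products computed during a call at level $k$, including its recursive calls, have at most $4^{k+9}$ nonzero entries in total. If all of them vanish at coordinate $i$ and $r_i=0$, then the output equals $a_i$ at that coordinate.

*Proof.* The number of nonzero entries is at most $\sum_{j=1}^k2^{k-j}\cdot27\cdot4^{j+6}\le4^{k+9}$. The second claim is clear for $k=0$. For $k\ge1$, induction gives $r'_i=g_i=r''_i=0$ and $a'_i=z'_i=a''_i=z''_i=a_i$. ∎

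Fix a solution with $\|z^*\|_1\le1$. We call $P$ *admissible at level $k$* if

- (A1) $V(z^*,a)\le(2-k/K)D$;
- (A2) $G_P(z,z^*)\ge-100\delta\rho_kD$ for all $z\ge0$;
- (A3) $\|r\|_2\le3+6U(K-k)$.

By Lemma 1(d), (A1) implies $\|a\|_1\le6D$. Condition (A3) implies $\|r\|_2\le\rho_0$.

**Lemma 3.** Let $P$ be admissible at level $k$. Then all recursive calls have admissible inputs, and the output $\bar z>0$ satisfies $\|\bar z\|_1\le U$ and

$$G_P(\bar z,w)\le\rho_kV(w,a)+k\delta^2\rho_K\qquad\text{for all }w\ge0.\tag{5}$$

*Proof.* We use induction on $k$. For $k=0$, we have $\|\bar z\|_1\le3\|a\|_1\le U$. Lemma 1(a) gives

$$G_P(\bar z,w)=\rho_0V(w,a)-\rho_0V(\bar z,a)-(\lambda+\rho_0)V(w,\bar z)+(\bar z-w)^TM(\bar z-a).$$

Here $\|M(\bar z-a)\|_\infty\le\|\bar z-a\|_1\le2U\le\rho_0$. By Lemma 1(b,c), the last term is at most $\rho_0V(w,\bar z)+2U^2V(\bar z,a)/\rho_0$. This proves (5).

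Now let $k\ge1$. Write $P'=(a',r',\lambda')$, $P''=(a'',r'',\lambda')$ and $\iota=(k-1)\delta^2\rho_K\le\gamma$. Note that $\sigma=\rho/2+6\gamma\le0.52\rho$. Let $\xi_0,\xi_1,\xi_2$ be the errors (computed minus exact) of the products in Steps 4, 6 and 7. Lemma 1(a) yields

$$G_{P'}(z,w)=G_P(z,w)+(\xi_0-\sigma\ell)^T(z-w)+3\gamma\big[V(z,a')-V(w,a')\big],\tag{6}$$

$$G_{P''}(z,w)=G_{P'}(z,w)+\xi_2^T(z-w).\tag{7}$$

*The first call.* Since $\|\ell\|_\infty\le\gamma/\sigma\le2\delta$,

$$V(z^*,a')-V(z^*,a)=\ell^Tz^*+\|a'\|_1-\|a\|_1\le26\delta D.$$

Thus $P'$ satisfies (A1) at level $k-1$, and $\|a'\|_1\le6D$. By Lemma 1(b), every $\xi$ with $\|\xi\|_\infty\le\gamma$ satisfies

$$|\xi^T(z-z^*)|\le\gamma V(z,a')+14\gamma D.\tag{8}$$

Suppose $\xi$ is the error of $\operatorname{Prod}_k(u-v)$, where $u,v>0$ and $\|u\|_1,\|v\|_1\le U$. Since $2^{-k-6}\le\gamma/(2U)$, we have $\|\xi\|_\infty\le\gamma$. Lemma 1(b,c) then gives, for all $z,w\ge0$,

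$$|\xi^T(z-w)|\le\gamma\big[V(z,a')+V(w,a')+V(u,v)\big].\tag{9}$$

Apply (8) to $\xi_0$ and to $\sigma\ell$ in (6). With (A2), we obtain

$$G_{P'}(z,z^*)\ge\gamma V(z,a')-(52+28+6)\gamma D=\gamma V(z,a')-86\gamma D.\tag{10}$$

Also $\|r'\|_2\le\|r\|_2+2U$. Hence $P'$ is admissible, and the induction hypothesis applies to $z'$.

*The second call.* Step 6 and Lemma 1(a) give

$$\begin{aligned}G_{P'}(z',w)={}&G_{P'}(z',a'')+(\rho+2\gamma)\big[V(w,a')-V(a'',a')\big]\\&-(\lambda'+\rho+2\gamma)V(w,a'')+\xi_1^T(w-a'').\end{aligned}$$

The first term is at most $\rho V(a'',a')+\iota$. Using (9) and $\lambda'\ge\gamma$, we get

$$G_{P'}(z',w)\le(\rho+3\gamma)\big[V(w,a')-V(w,a'')\big]-\gamma V(a'',a')+\gamma V(z',a')+\iota.\tag{11}$$

Take $w=z^*$ and compare with (10). This shows that

$$V(z^*,a'')\le V(z^*,a')+87\delta D\le V(z^*,a)+D/K.$$

So $P''$ satisfies (A1), $\|a''\|_1\le6D$, and (8) and (9) apply to $\xi_2$. Condition (A2) follows from (7), (8) and (10). With $t=\lambda'/(\lambda'+\rho+2\gamma)$, we have

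$$r''=(1-t)r'-t\operatorname{Prod}_k(z'-a')+\operatorname{Prod}_k(a''-a').$$

Hence $\|r''\|_2\le\|r\|_2+6U$, and $P''$ is admissible. The induction hypothesis, (7) and (9) give

$$G_{P'}(z'',w)\le\rho V(w,a'')+\gamma\big[V(w,a')+V(z'',a')+V(a'',a')\big]+\iota.\tag{12}$$

*Averaging.* We have $\|\bar z\|_1\le U$, since the same holds for $z'$ and $z''$. Let $\bar V=\frac12[V(z',a')+V(z'',a')]\ge V(\bar z,a')$. The average of the right-hand sides of (11) and (12) is $(\rho/2+2\gamma)V(w,a')+\gamma\bar V+\iota$. Convexity of $G_P$, identity (6) and the bound (9) for $\xi_0$ therefore give

$$G_P(\bar z,w)\le\sigma V(w,a')-\gamma V(\bar z,a')+\gamma V(a',a)+\sigma\ell^T(\bar z-w)+\iota.$$

By Lemma 1(a), $\ell^T(a'-w)=V(w,a)-V(w,a')-V(a',a)$. Hence

$$G_P(\bar z,w)\le\sigma V(w,a)+\iota+\big[\sigma\ell^T(\bar z-a')-\gamma V(\bar z,a')\big]-(\sigma-\gamma)V(a',a).\tag{13}$$

Let $E=\{i\in T:\bar z_i\ne a_i'\}$. If $i\in T$ and all products of this call vanish at $i$, then $r_i'=0$, and Lemma 2 gives $z_i'=a_i''=z_i''=a_i'$. Thus $|E|\le4^{k+9}$. Apply Lemma 1(b) to the restriction of $\sigma\ell$ to $E$. By Step 3 and $\sigma/\gamma\le1/\delta$, the bracket in (13) is at most

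$$\frac{\sigma^2}{\gamma}\sum_{i\in E}\nu_i\le\frac\sigma6\Big(\upsilon+\sum_{i\in T}\nu_i\Big).$$

On the other hand, $\sigma-\gamma\ge\sigma/2$ and

$$V(a',a)=\sum_{i\in T}a_i'\big(\exp(\ell_i)-1-\ell_i\big)\ge\frac13\sum_{i\in T}\nu_i.$$

The right-hand side of (13) is therefore at most $\sigma V(w,a)+\iota+\sigma\upsilon/6$. Since $\sigma\upsilon\le\delta^2\rho_K$, this proves (5). ∎

#### 3.1.2. Bound for the Work

**Lemma 4.** Consider a run from an admissible input at level $K$. Apart from products and recursion, each call at level $k<K$ takes $\tilde{\mathcal O}(\min\{d,4^k\})$ operations, and the top call takes $\tilde{\mathcal O}(d)$. The same bounds hold for the support sizes of the arguments of their products.

*Proof.* At most $\rho_0^2/\gamma^2\le4^k/\delta^2$ coordinates have $|r_i|>\gamma$. Let $S=6\cdot4^{k+9}/\delta$. The quantity $\upsilon+\sum_{j\in T}\nu_j$ starts at no more than $\upsilon+U$ and stays at least $\upsilon$. Each removal in Step 3 multiplies it by at most $1-1/S$. So there are at most $S\log(1+U/\upsilon)$ removals, and they can be found by sorting.

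It follows that $r'$ has $\tilde{\mathcal O}(4^k)$ nonzero entries. By Lemma 2, so do $z'-a'$, $g$, $a''-a'$, $r''$ and $z''-a''$. In particular, every call at level $k<K$ receives a residual with $\tilde{\mathcal O}(4^k)$ nonzero entries, and $a'-a$ is supported on these.

Store residuals as sparse lists, and let each call return $\bar z-a$ as a sparse list. Keep the current center in one global array, whose changed entries are restored on return. Every step then takes nearly linear time in the lengths of these lists. ∎

### 3.2. Quantum Method for LCQO

**Proposition 1.** Let $\|M\|_{rc}\le1$ and $\eta\in(0,1]$. Given the list of nonzero entries of $v$, an $\eta$-product of $v$ can be computed with high probability with complexity $\tilde{\mathcal O}(|\operatorname{supp}v|+\sqrt d/\eta)$.

*Proof.* The construction is given in Appendix A. ∎

**Proposition 2.** For an $(L,R)$-bounded monotone system and $0<\zeta\le LR$, one can find with high probability, and with complexity $\tilde{\mathcal O}(d+\sqrt d\,LR/\zeta)$, a point $z>0$ such that

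$$F(z)^T(z-w)\le\zeta R\qquad\text{for all }w\ge0\text{ with }\|w\|_1\le2R.\tag{14}$$

This point satisfies $F(z)\ge-\zeta e$.

*Proof.* Dividing $z$ by $R$, and $F$ and $\zeta$ by $LR$, reduces to $L=R=1$. Run $\operatorname{Solve}_K$ on

$$a=e/d,\qquad r=F(z^0)+\operatorname{Prod}_K(a-z^0),\qquad\lambda=\delta\rho_K.$$

Since $\|r-F(a)\|_\infty\le\lambda$, Lemma 1(b) gives, for all $z,w\ge0$,

$$G_P(z,w)\ge F(z)^T(z-w)-2\lambda\big(V(w,a)+1\big).$$

We have $V(z^*,a)\le D$, and $V(w,a)+1\le2D$ when $\|w\|_1\le2$. Together with (4) and $\|r\|_2\le3$, this shows that the input is admissible. By Lemma 3, the output satisfies $F(z)^T(z-w)\le4\rho_KD\le\zeta$, which is (14). Choosing $w$ as $z^*$ plus the $i$th unit vector and using (4) gives $F_i(z)\ge-\zeta$.

There are $2^{K-k}$ calls at level $k$. Since $\min\{d,4^k\}\le2^k\sqrt d$, Lemma 4 and Proposition 1 bound the cost of each by $\tilde{\mathcal O}(2^k\sqrt d)$, plus $\tilde{\mathcal O}(d)$ at the top. Summing over the levels gives the complexity. A union bound covers the $\mathcal O(2^K)$ products. ∎

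We now return to LCQO. Fix $0<\epsilon\le\mu^0$ and set

$$\zeta=\frac{\epsilon}{100\omega_0},\qquad R=4n\omega_0,\qquad L=2\Lambda.$$

Then $100\zeta\le\sqrt{\mu^0}\le\omega_0$. Given a shift $h\in\mathbb R^n$, write $z=(\hat x,y^+,y^-)\in\mathbb R^{n+2m}$ and define

$$\tilde x=\hat x+h,\qquad y=y^0+\beta(y^+-y^-),\qquad s=c+Q\tilde x-A^Ty,$$

$$F_h(z)=\big(s,\ \beta(A\hat x-b),\ -\beta(A\hat x-b)\big).$$

The matrix of $F_h$ is $\operatorname{diag}(Q,0,0)$ plus a skew-symmetric matrix. Its entries are available through $\mathcal O(1)$ queries to $A$ and $Q$. To restore the equality constraints, we set

$$p=(b-A\hat x,\,0)\in\mathbb R^n,\qquad x=\hat x+p.$$

By Assumption 1, $Ax=b$.

**Lemma 5.** Suppose $\|h\|_\infty\le2\zeta/\beta$ and $Qh$ is known. Then $F_h$ is $(L,R)$-bounded, and the point given by Proposition 2 satisfies

$$\|p\|_\infty\le\zeta/\beta,\qquad x\ge-\zeta e,\qquad s\ge-\zeta e,\qquad\Gamma(x,\tilde x,y)\le0.07\,n\epsilon.$$

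*Proof.* Note that $\|h\|_Q\le2\zeta\sqrt n$. The rows and columns of the matrix have norm at most $L$. For $z^0=(x^0,0,0)$, we know $F_h(z^0)=(s^0+Qh,0,0)$, and its norm is at most $n\omega_0+\beta\|h\|_Q\le LR$.

The LCQO problem with linear term $c+Qh$ has the primal feasible point $x^0$ and the dual feasible point $(x^0-h,y^0,s^0)$. A feasible convex quadratic program that is bounded below attains its minimum [16], so there is a KKT point $(x^*,y^*,s^*)$. With $\Delta=x^*-x^0$,

$$s^*-s^0=Q(\Delta+h)-A^T(y^*-y^0).\tag{15}$$

Multiplying by $\Delta^T$ and using $A\Delta=0$ gives

$$(x^*)^Ts^0+(s^*)^Tx^0+\|\Delta+h/2\|_Q^2=n\mu^0+\tfrac14\|h\|_Q^2\le1.01\,n\mu^0.$$

Hence $\|\Delta+h\|_Q\le1.02\sqrt n\,\omega_0$, and (3) gives $\|x^*\|_1+\|s^*\|_1\le1.01\,n\omega_0$. The first $m$ rows of (15), together with $\|Qu\|_1\le\beta\sqrt n\|u\|_Q$, give

$$\|y^*-y^0\|_1/\beta\le1.02\,n\omega_0+\|s^*\|_1+n\omega_0.$$

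Splitting $(y^*-y^0)/\beta$ into positive and negative parts yields a solution with $\|z^*\|_1\le R$.

Now let $z$ be given by Proposition 2. The first three claims follow from $F_h(z)\ge-\zeta e$ and $\hat x>0$. Taking $w=z^0$ in (14) gives

$$\|\hat x-x^0\|_Q^2+(s^0+Qh)^T(\hat x-x^0)\le\zeta R.$$

Therefore $\|\hat x-x^0+h/2\|_Q^2\le1.05\,n\omega_0^2$, and so $\|\tilde x-x^0\|_Q\le1.1\sqrt n\,\omega_0$. Since $Ap=b-A\hat x$ and $s=s^0+Q(\tilde x-x^0)-A^T(y-y^0)$,

$$x^Ts=z^TF_h(z)+p^Ts^0+p^TQ(\tilde x-x^0)\le(4+1+1.1)\,\zeta n\omega_0.$$

Here we used (14) with $w=0$ and $\|p\|_Q\le\zeta\sqrt n$. Finally, $\frac12\|p-h\|_Q^2\le4.5\zeta^2n$. By (2), $\Gamma\le7\zeta n\omega_0=0.07\,n\epsilon$. ∎

The remaining violations of nonnegativity are removed by mixing with the starting point. To make $x$ and $\tilde x$ agree, we pass each correction $p$ to a further round, in the spirit of iterative refinement [17].

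**Algorithm 2.** Inexact feasible quantum proximal method with $J$ rounds

1. Set $h=0$.
2. For $j=1,\dots,J$, apply Proposition 2 to $F_h$. This defines $(x^j,\tilde x^j,y^j)$ and $p^j$. If $j<J$, compute $h=2p^j$ and $Qh$ classically.
3. With $\alpha_j=2^{-j}/(1-2^{-J})$ and $\vartheta=\epsilon/(2\mu^0)$, define
$$(x,\tilde x,y)=\vartheta\,(x^0,x^0,y^0)+(1-\vartheta)\sum_{j=1}^J\alpha_j(x^j,\tilde x^j,y^j).$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $0<\epsilon\le\mu^0$ and $\tau=\Lambda\omega_0^2/\epsilon$. The following can be done with high probability and without QRAM.

1. With complexity $\tilde{\mathcal O}(n^{1.5}\tau)$, one can compute classical vectors $\tilde x$ and $y$ such that
$$x=(b-A_N\tilde x_N,\ \tilde x_N)>0,\qquad s=c+Q\tilde x-A^Ty>0.$$
These are feasible solutions of (P) and (D), and their duality gap is at most $n\epsilon$.
2. With complexity $\tilde{\mathcal O}(n^{1.5}\tau+n^2)$, one can compute all entries of a point in $\mathcal{PD}_\epsilon$.

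*Proof.* By Lemma 5, every shift satisfies $\|h\|_\infty\le2\zeta/\beta$. Each application of Proposition 2 costs $\tilde{\mathcal O}(n+\sqrt n\,LR/\zeta)=\tilde{\mathcal O}(n^{1.5}\tau)$.

All entries of $\vartheta x^0$ and $\vartheta s^0$ are at least $\epsilon/(2\omega_0)=50\zeta$. By Lemma 5 and convexity of $\Gamma$, the point in Step 3 satisfies

$$Ax=b,\qquad x\ge49\zeta e,\qquad s\ge49\zeta e,\qquad\Gamma\le0.57\,n\epsilon.\tag{16}$$

For part 1, take $J=1$. Then $x_N=\tilde x_N$. Only $x_B$ depends on $p^1$, so $\tilde x$ and $y$ are obtained without any exact matrix-vector product.

For part 2, take $J=\lceil\log_2(2\sqrt n\Lambda)\rceil$ and compute every $p^j$, at cost $\mathcal O(n^2)$ per round. Since $2\alpha_{j+1}=\alpha_j$, the corrections telescope:

$$x-\tilde x=(1-\vartheta)\alpha_Jp^J.$$

Thus $\|Q(x-\tilde x)\|_\infty\le\alpha_J\sqrt n\Lambda\zeta\le\zeta$. So $\bar s=c+Qx-A^Ty$ satisfies $\|\bar s-s\|_\infty\le\zeta$ and is positive.

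Let $f$ be the primal objective. Convexity and weak duality give $(s^0)^T(x-x^0)\le f(x)-f(x^0)\le\Gamma$. By (3), $\|x\|_1\le2n\omega_0$. Then (2) and (16) give $x^T\bar s\le\Gamma+2n\omega_0\zeta\le n\epsilon$, so $(x,y,\bar s)\in\mathcal{PD}_\epsilon$. ∎

**Remark 2.** If the first $m$ columns of $Q$ vanish, then $Qx=Q\tilde x$ in part 1, which therefore already determines a point of $\mathcal{PD}_\epsilon$. This covers LO and all problems whose basic variables are slack variables.

### 3.3. Lower Bounds

**Theorem 2.** Let $n$ be a sufficiently large multiple of 8, and let $0<\epsilon\le10^{-4}$. There is a family of instances satisfying Assumptions 1 and 2, with $Q=0$ and common $b,c,x^0,y^0,s^0$, for which $\Lambda$ and $\omega_0$ are absolute constants and the following holds. Suppose an algorithm outputs, with probability at least $2/3$, the part $x_N$ of a feasible point whose objective is within $n\epsilon$ of the optimum.

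1. If the algorithm is quantum, it makes $\Omega(\min\{n^{1.5}/\epsilon,\,n^2\})$ queries to $A$.
2. If the algorithm is classical, it makes $\Omega(n^2)$ queries to $A$.

*Proof.* Both parts are proved in Appendix B. ∎

On this family $\tau=\Theta(1/\epsilon)$. Part 1 of Theorem 1 is therefore optimal, up to logarithmic factors, for all $\tau$ between a constant and $\sqrt n$.

## 4. Application in Support Vector Machine Problems

Let $\phi_1,\dots,\phi_n\in\mathbb R^m$ be the columns of $\Phi$, with labels $l_i\in\{-1,1\}$. The $\ell_1$-norm soft margin SVM [18] with penalty $C>0$ minimizes

$$\Psi(w,t)=\tfrac12\|w\|_2^2+C\sum_{i=1}^n\max\{0,\,1-l_i(w^T\phi_i+t)\}.$$

In [1], this problem is solved with complexity (1). Proposition 2 applies to it directly, so no interior point is needed.

**Corollary 1.** Let $L_\Phi=\max\{1,\|\Phi\|_{rc}\}$ and $0<\epsilon\le1$. With high probability, a classical pair $(w,t)$ with $\Psi(w,t)\le\min\Psi+(n+m)\epsilon$ can be found with complexity

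$$\tilde{\mathcal O}\big((n+m)^{1.5}(1+C)^2L_\Phi/\epsilon\big).$$

*Proof.* Write $w=w^+-w^-$ and $t=L_\Phi(t^+-t^-)/\sqrt n$, and let $u=(w^+,w^-,t^+,t^-,\xi)\ge0$. For $\alpha\ge0$, the Lagrangian is

$$\mathcal L(u,\alpha)=\tfrac12\|w\|_2^2+Ce^T\xi+\sum_i\alpha_i\big(1-\xi_i-l_i(w^T\phi_i+t)\big).$$

The system $F=(\nabla_u\mathcal L,-\nabla_\alpha\mathcal L)$ is monotone, with $\|M\|_{rc}\le3L_\Phi$ and $\|F(0)\|_2\le(1+C)\sqrt n$.

Since $\Psi(0,0)=Cn$, a KKT point has $\|w^*\|_2\le\sqrt{2Cn}$ and $\|\xi^*\|_1\le n$. It also has $\alpha^*\le Ce$. We may take $|t^*|\le1+L_\Phi\|w^*\|_2$, because clipping $t$ to this range increases no loss term. Hence the system is $(3L_\Phi,R)$-bounded with $R=4(1+C)(n+m)$.

Let $(u,\alpha)$ be given by Proposition 2 with $\zeta R=(n+m)\epsilon$. Set $\alpha_i'=C$ if $l_i(w^T\phi_i+t)<1$, and $\alpha_i'=0$ otherwise. Since $\mathcal L$ is convex in $u$ and affine in $\alpha$,

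$$\Psi(w,t)-\min\Psi\le\mathcal L(u,\alpha')-\mathcal L(u^*,\alpha)\le F(u,\alpha)^T\big((u,\alpha)-(u^*,\alpha')\big)\le\zeta R.\qquad∎$$

## 5. Discussion

We have determined, up to logarithmic factors, the quantum complexity of finding feasible approximate LCQO solutions in the range where it is below $n^2$. For sufficiently large constant $\tau$, it is $\tilde\Theta(n^{1.5})$, whereas classical algorithms need $\Omega(n^2)$ queries. The upper bound depends only on the data and the starting point.

The dependence on $1/\epsilon$ is linear. Theorem 2 shows that this is unavoidable until the cost reaches $n^2$, but it does not settle the time complexity beyond that point. We have not optimized the logarithmic factors or analyzed the classical steps in finite precision. The entry oracles are the only coherent access to data that we assume, and each call is counted as one operation.

## Appendix A. Quantum Products without QRAM

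We use three known results.

- **Search** [19]. If $c\ge1$ of $d$ items are marked, a uniformly random marked item can be found with $\mathcal O(\sqrt{d/c})$ expected queries, and logarithmically more gates, without knowing $c$.
- **Amplitude estimation** [20]. If a circuit accepts with probability $p$, then $\mathcal O(t)$ uses of it and its inverse estimate $p$ within $\mathcal O(\sqrt p/t+1/t^2)$, with probability at least $8/\pi^2$. Taking medians amplifies this probability.
- **Parallel lookup** [21]. A circuit with $\tilde{\mathcal O}(k+l)$ gates performs $l$ simultaneous lookups, at addresses in superposition, in a table of $k$ words of polylogarithmic length.

If at most $\bar c$ items are marked, repeated search with a time limit lists all of them with high probability at cost $\tilde{\mathcal O}(\sqrt{d\bar c})$. This follows from the coupon collector bound. Duplicates are discarded classically.

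*Proof of Proposition 1.* Assume $\|v\|_1=1$. Let $\eta'=\eta/(C_1\log^2(4d/\eta))$ for a large constant $C_1$.

Sort the support of $v$ by decreasing $|v_j|$ and cut it into consecutive blocks of sizes $1,2,4,\dots$. Pad the last block with zero columns. In a block $\mathcal J$ of size $k$, we have $|v_j|\le1/k$ and $k\le d$.

Entries with $|M_{ij}|\le\eta'$ contribute at most $\eta'$ to each coordinate of $Mv$. Fix a block $\mathcal J$ and a power of two $\theta\in(\eta',1]$. Call an entry *marked* if $\theta/2<|M_{ij}|\le\theta$. Each row and each column has at most $4/\theta^2$ marked entries. We estimate, for every $i$,

$$Y_i=\sum_{j\in\mathcal J:\ M_{ij}\text{ marked}}M_{ij}v_j$$

within $4\eta'$. Let $f_i$ be the fraction of $j\in\mathcal J$ that are marked in row $i$. Then $|Y_i|\le\theta f_i$ and $f_i\le4/(k\theta^2)$.

*Finding the relevant rows.* Sample $\tilde{\mathcal O}(\theta/\eta')$ columns uniformly from $\mathcal J$ and list all marked entries in each. One column costs $\tilde{\mathcal O}(\sqrt d/\theta)$, so the total is $\tilde{\mathcal O}(\sqrt d/\eta')$. Let $\hat f_i$ be the fraction of samples marked in row $i$. Then $\sum_i\hat f_i\le4/\theta^2$. By Chernoff's bound, with high probability,

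$$|\hat f_i-f_i|\le\tfrac12\max\{f_i,\eta'/\theta\}\qquad\text{for all }i.$$

If $\hat f_i\le2\eta'/\theta$, then $|Y_i|\le4\eta'$, and we use the estimate 0. Every other row satisfies $f_i/2\le\hat f_i\le2f_i$.

*Estimating the remaining rows.* For such a row, consider the circuit that chooses a uniform position in $\mathcal J$, looks up $(j,v_j)$ and queries $M_{ij}$. It rejects unmarked entries, and otherwise accepts with probability $\max\{0,\pm kM_{ij}v_j/\theta\}$. The two acceptance probabilities satisfy $p_\pm\le f_i$ and $Y_i=\theta(p_+-p_-)$.

Run amplitude estimation with $t_i=\Theta(\theta\hat f_i^{1/2}/\eta')$ steps, rounded up to a power of two. Since $\hat f_i>2\eta'/\theta$, a large enough constant makes the error in $Y_i$ at most $\eta'$. The Cauchy–Schwarz inequality and the bound on $f_i$ give

$$\sum_it_i=\mathcal O(\sqrt d/\eta'),\qquad\max_it_i=\mathcal O\big(1/(\eta'\sqrt k)\big).$$

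Run the $l_t$ rows with $t_i=t$ side by side, serving their lookups with the parallel lookup circuit. The total cost is

$$\tilde{\mathcal O}\Big(\sum_{t:\,l_t>0}t\,(l_t+k)\Big)=\tilde{\mathcal O}\big((\sqrt d+\sqrt k)/\eta'\big)=\tilde{\mathcal O}(\sqrt d/\eta).$$

Implementing the rotations to inverse polynomial precision adds only polylogarithmic factors.

*Thresholding.* Sum the estimates over all blocks and all $\theta$. By the choice of $\eta'$, the result is within $\eta/3$ of $Mv$ in every coordinate. Reduce the magnitude of each entry by $2\eta/3$, stopping at zero, and call the result $g$.

Then $\|g-Mv\|_\infty\le\eta$ and $|g_i|\le|(Mv)_i|$. Moreover, $g_i\ne0$ implies $|(Mv)_i|>\eta/3$. Since $\|Mv\|_2\le1$, the vector $g$ is an $\eta$-product. ∎

## Appendix B. Proof of the Lower Bounds

The quantum argument is an average-case form of the adversary method [22]. It is applied to many copies of approximate counting, whose single-copy complexity is known from [23].

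*The instances.* Let $k=n/8$, $H\in\{-1,1\}^{k\times k}$ and $W=H/\sqrt k$. The variables are $v^1,v^2,v^3,u^\pm,t^\pm,f\in\mathbb R_+^k$. With $u=u^+-u^-$, $t=t^+-t^-$ and a constant $C$ fixed below, consider

$$\min\ 3e^Tf+e^T(t^++t^-)-Ce^Tu^+$$

subject to

$$v^1+(Wu-t)-f=0,\qquad v^2-(Wu-t)-f=0,\qquad v^3+u^++u^-=3e.$$

The variables $v^1,v^2,v^3$ are basic. Take $x^0=e$ and $y^0=-(e,e,(C+1)e)$. Then $s^0$ equals $C+1$ on $v^3$ and $u^-$, and equals 1 elsewhere. Thus the starting point does not depend on $H$, $\omega_0=1+C/4$, and $\Lambda=\sqrt6$.

We use mixtures of distributions in which the entries of $H$ are independent, with means of magnitude at most $1/\sqrt k$. A $k\times k$ matrix with independent, centered, bounded entries has norm $\mathcal O(\sqrt k)$ with probability at least $0.99$ [24, Theorem 4.4.5]. So $\|W\|_2\le C_0$ with this probability, for an absolute constant $C_0$. Set $C=800(3C_0+1)$.

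Suppose $\|W\|_2\le C_0$, and consider a feasible point within $8k\epsilon$ of the optimum. Since $f\ge|Wu-t|$, replacing $t^\pm$ by the positive and negative parts of $Wu$, and $f$ by 0, lowers the objective by at least $2\|Wu-t\|_1$. Hence $\|Wu-t\|_1\le4k\epsilon$.

The choice $u^+=3e$ shows that the optimum is at most $3C_0k-3Ck$. Thus $Ce^T(3e-u^+)\le(3C_0+1)k$. As $u^-\le3e-u^+$, we get $\|3e-u\|_1\le k/400$.

Call an output *$(H,i)$-good* if

$$\|3e-u\|_1\le k/400\qquad\text{and}\qquad|(Wu-t)_i|\le400\epsilon.$$

Let $i$ be a uniform row, independent of $H$. By Markov's inequality, a correct algorithm gives an $(H,i)$-good output with probability at least $2/3-0.02\ge0.64$.

*Quantum algorithms.* Let $\chi=\max\{500\epsilon/\sqrt k,\,400/k\}$, which is at most $1/\sqrt k$ for large $k$. Draw uniform signs $\varsigma_1,\dots,\varsigma_k$, and then draw independent entries $H_{lj}$ with mean $\chi\varsigma_l$. Choose a uniform row $i$. Form $H'$ by negating each entry of that row that equals $\varsigma_i$, independently with probability $2\chi/(1+\chi)$. This reverses the bias of row $i$, and $(H,H',i)$ has the same distribution as $(H',H,i)$.

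Let $\mathcal F$ be the set of negated positions. Its size is binomial with mean $\chi k\ge400$. By Chebyshev's inequality, $|\mathcal F|\ge\chi k/2$ with probability at least $0.99$.

Let $(u,t)$ be the output on $H$. Given $H$, $\varsigma$, $i$ and this output, each position belongs to $\mathcal F$ with probability at most $2\chi$. If the output is $(H,i)$-good, Markov's inequality gives $\sum_{j\in\mathcal F}|3-u_j|\le\chi k/2$ with probability at least $0.99$. When both bounds hold,

$$|((W-W')u)_i|=\frac2{\sqrt k}\Big|\sum_{j\in\mathcal F}u_j\Big|\ge2\chi\sqrt k>800\epsilon.$$

The output on $H$ is therefore $(H',i)$-good with probability at most $0.38$. The output on $H'$ is $(H',i)$-good with probability at least $0.64$. With measurements deferred, the final states thus satisfy $\mathbb E\|\psi_H-\psi_{H'}\|_2\ge1/4$, and so

$$\mathbb E\operatorname{Re}\langle\psi_H,\psi_{H'}\rangle\le1-\tfrac1{32}.$$

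This expectation is initially 1. Let $\Pi$ project onto the query positions where the two inputs differ. One query changes the inner product by at most

$$2\|\Pi\psi_H\|_2\|\Pi\psi_{H'}\|_2\le\|\Pi\psi_H\|_2^2+\|\Pi\psi_{H'}\|_2^2.$$

Given either input, each position differs with probability at most $2\chi/k$. So one query changes the expectation by at most $4\chi/k$. The number of queries is at least $k/(128\chi)=\Omega(\min\{n^{1.5}/\epsilon,n^2\})$.

*Classical algorithms.* Take $H$ uniform, and suppose at most $k^2/400$ queries are made. Condition on the random bits and the answers, which fixes the output. At most $1\%$ of the rows contain more than $k/4$ queried entries. If $\|3e-u\|_1\le k/400$, every other row has at least $k/2$ unqueried positions with $u_j\ge1$.

By Erdős's theorem [25], a sum of $l$ numbers, each at least 1, with independent uniform signs lies in a given half-open interval of length 2 with probability at most $1/\sqrt l$. In such a row, $|(Wu-t)_i|\le400\epsilon$ therefore has probability at most

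$$(400\epsilon\sqrt k+1)\sqrt{2/k}\le0.1.$$

The output is $(H,i)$-good with probability at most $0.11<0.64$, a contradiction. ∎
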